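# ERASED BUT STILL OWED: THE PRIVACY COST OF ROLLING BACK TO NESTED CHECKPOINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A privacy accountant that is checkpointed with its trainer is rolled back with it, so it reports only the steps that survive. We ask what that report certifies when a restore erases all the trainer has learned since the checkpoint, every step draws fresh randomness, and the observer sees neither the discarded steps nor the restores. The answer depends on the number $c$ of nested checkpoints. Fix $c$, let the expected number $N$ of executed steps and $1/\delta$ be polynomial in $T$, and consider the regime $\varepsilon\le1$. Then a run that reports $T$ Gaussian steps leaks at most as much as $T^{\lfloor c/2\rfloor+1}$ ordinary steps, up to logarithmic factors. For $N=1/\delta$ a large enough polynomial and $\varepsilon\ge N^{-1/2}$, an attack matches our bound up to a constant depending only on $c$, logarithms included. The same exponent governs Poisson-subsampled DP-SGD at a fixed noise multiplier $\sigma\ge1$. One checkpoint is therefore nearly free, a second squares the effective step count, and a third is nearly free again. Requiring each checkpoint to prepay a declared window removes the polynomial loss without any external register.

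## 1 INTRODUCTION

Training jobs are restored from checkpoints after preemptions and loss spikes. Anonymous (2027) show that a DP-SGD accountant saved with the model is restored with it: in their experiment 800 steps run and 600 are reported. Their system, DP-ATTEST, charges every executed step against an external register. They tie the case for charging a discarded step to whether its iterate can be observed. Other work accounts only for the retained trajectory of a resumed run, noting that the discarded branch is not released (Zhao et al., 2026).

If crashes are independent of the answers, the surviving steps are ordinary steps. A trainer that decides when to roll back is different, because what survives has been selected. Private selection studies one such loop: conditioning a pure $\varepsilon$-private mechanism on acceptance costs at most $2\varepsilon$ (Liu & Talwar, 2019), and there are Rényi analogues (Papernot & Steinke, 2022).

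**The gap.** A trainer with checkpoints runs many such loops, nests them, and chooses their lengths as it goes. A rejected attempt may use the whole remaining budget, while the accepted one is charged a single step. Combining a selection bound with advanced composition then loses a factor of $\sqrt T$ in $\varepsilon$ per checkpoint. We know of no result that says whether this loss is real.

**Our approach.** We track two quantities through the nesting: the largest privacy loss of a subroutine, and its loss relative to the length for which it is charged. Each level passes one quantity to the other, so a factor of $\sqrt T$ takes two levels to appear. Our contributions, in the stack model of Section 2, are:

- **A guarantee for rolled-back accountants.** For concentrated-DP steps, we bound the privacy loss of the surviving history with only logarithmic dependence on the work performed, provided the bound is at most logarithmic itself (Theorem 1).
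- **A repair.** Under the same conditions, prepaid checkpoints remove every polynomial factor (Theorem 2).
- **A leak through erased steps.** With two checkpoints, a trainer can recover a noisy copy of any bit it can compute for a charge of two steps (Proposition 1).
- **Matching attacks.** For fixed $c$, and in the parameter ranges of Corollary 1, both guarantees are tight up to constants for Gaussian steps. Theorem 1 is also tight up to $T^{o(1)}$ for DP-SGD.

Section 2 defines the model. Section 3 states the guarantees, and Section 4 tests them against attacks. Section 5 discusses prior work and limitations, Section 6 concludes, and Appendix A contains the remaining proofs.

## 2 BACKGROUND AND THREAT MODEL

**Steps.** A *step* is a mechanism applied to the dataset with fresh randomness. A pair of distributions is *$\rho$-concentrated* if its Rényi divergences of every order $\alpha>1$, in both directions, are at most $\alpha\rho$ (Bun & Steinke, 2016). On neighbouring datasets $D,D'$, a Gaussian step with noise multiplier $\sigma$ is $1/(2\sigma^2)$-concentrated. A DP-SGD step (Abadi et al., 2016) is a Gaussian step on a fresh Poisson sample of rate $q$. Adjacency is add/remove.

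**Trainers.** A *trainer* is a randomised program that reaches the data only through steps. Its state contains everything it remembers, including the accountant's count $n$, initially zero. The platform holds a stack of at most $c$ checkpoints and enforces a *budget* $T$. Each round has three parts.

1. If the stack has room, the trainer may *save*, which pushes a copy of its state. Whether it does so is a function of the state.
2. Using fresh coins, it chooses a step. It receives the answer, and $n$ rises by one.
3. Using fresh coins, it *releases* any number of checkpoints from the top of the stack. It then halts, continues to a new round if $n<T$, or *restores* the top checkpoint.

A restore replaces the whole state, $n$ included, by the saved copy. The copy stays on the stack, and execution resumes at part 2. Returning to an older checkpoint thus discards all newer ones. The case $c=1$ covers a platform that keeps only its latest checkpoint.

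**What the observer sees.** The output is the *surviving history*: the coins, answers and decisions of the rounds that were not undone. Its *length* $\ell\le T$ is the reported step count. The released model is a function of this history. Discarded rounds, restores and running time are hidden. In the upper bounds we take coins and answers to be countable, since rounding an answer is post-processing.

**Work.** The *work* of a trainer is its expected number of executed steps, discarded ones included, maximised over datasets. A platform can limit work to $N$ without keeping state, by halting the job with probability $1/N$ after each step. The result is still a trainer in our sense.

**Phases.** Call a trainer with at most $d$ checkpoints a *$d$-trainer*. For $d\ge1$, cut its run into *phases* at the rounds that begin with an empty stack.

In a phase that opens with a save, an *attempt* lasts until that checkpoint is restored or released, or the trainer halts. An attempt is a run of a $(d-1)$-trainer, the phase's *body*, which is determined by the saved state. It is *rejected* if it ends by restoring the phase's checkpoint, and *accepted* otherwise. A restore leaves no trace, so the attempts are independent and identically distributed. The phase adds the first accepted attempt to the surviving history.

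A phase that opens without a save is a one-step body that is always accepted.

## 3 PRICING THE SURVIVING HISTORY

Fix $c\ge0$, $T\ge1$, $N\ge1$, $\rho>0$ and $\delta\in(0,1)$, and put
$$\Lambda=2\log\frac{4(c+1)NT}{\delta}.$$
Both guarantees use one assumption on the steps.

**(C)** For every step and every neighbouring pair, the two answer distributions are each within total variation distance $e^{-\Lambda}$ of the corresponding member of a $\rho$-concentrated pair on the same space.

Gaussian steps satisfy (C) with $\rho=1/(2\sigma^2)$. Appendix A.1 shows that DP-SGD steps satisfy it with
$$\sqrt{2\rho}=q\left(e^{\,1/(2\sigma^2)+\sqrt{2\Lambda}/\sigma}-1\right).\tag{1}$$

### 3.1 THE GUARANTEE

**Theorem 1** (what a rolled-back count certifies)**.** *Assume (C), and let*
$$\varepsilon_c=3\sqrt{\rho\Lambda T}\;(8\Lambda)^{\lceil c/2\rceil}\,\max\{2\sqrt T,\,8\Lambda\}^{\lfloor c/2\rfloor}.$$
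*If $\varepsilon_c\le\Lambda/2$, then the surviving history of every $c$-trainer with budget $T$ and work at most $N$ is $(\varepsilon_c,\delta)$-differentially private.*

Table 1: The order of $\varepsilon/\sqrt\rho$ when $\Lambda\le\sqrt T$.

| Checkpoints | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Ordinary | $T^{1/2}\Lambda^{1/2}$ | $T^{1/2}\Lambda^{3/2}$ | $T\Lambda^{3/2}$ | $T\Lambda^{5/2}$ | $T^{3/2}\Lambda^{5/2}$ |
| Prepaid | $T^{1/2}\Lambda^{1/2}$ | $T^{1/2}\Lambda$ | $T^{1/2}\Lambda^{3/2}$ | $T^{1/2}\Lambda^{2}$ | $T^{1/2}\Lambda^{5/2}$ |

**Why checkpoints count in pairs.** With one checkpoint, a short accepted attempt can carry the loss of a long computation, since its acceptance suggests that long attempts were failing. But a phase in which this matters also has a real chance of accepting a long attempt, which is charged in full. The trainer can win that gamble only about $\Lambda$ times.

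A second checkpoint insures the gamble. When the long attempt is accepted, the trainer rolls back further and tries again. A long computation can then be bought cheaply many times over.

### 3.2 PREPAID CHECKPOINTS

The polynomial loss arises because an attempt can look further ahead than it is charged for. The write-ahead reservation of Anonymous (2027) closes this opening even when the reservation is itself subject to rollback.

Call a trainer *prepaid* if each save at count $n$ declares a window $k\ge1$, subject to three rules:

- $n+k$ exceeds neither $T$ nor the end of an enclosing window;
- the count may not pass $n+k$ while the checkpoint is held;
- releasing the checkpoint sets the count to $n+k$.

A platform that saves at fixed intervals and keeps only the latest checkpoint is prepaid with $c=1$.

**Theorem 2** (prepayment removes the polynomial loss)**.** *Assume (C), and let*
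$$\varepsilon^{\rm pre}_c=3\sqrt{\rho\Lambda T}\,(18\Lambda)^{c/2}.$$
*If $\varepsilon_c^{\rm pre}\le\Lambda/2$, then the surviving history of every prepaid $c$-trainer with budget $T$ and work at most $N$ is $(\varepsilon_c^{\rm pre},\delta)$-differentially private.*

## 4 EVALUATION

The evaluation is analytic. Every attack uses one canary record whose clipped gradient is a unit vector, with all other gradients zero. Without the canary, a DP-SGD step returns $\mathcal N(0,\sigma^2)$. With it, the step returns $(1-q)\mathcal N(0,\sigma^2)+q\mathcal N(1,\sigma^2)$. An *idle* step is a charged step whose answer is ignored.

### 4.1 DO ERASED STEPS LEAK?

**Proposition 1** (the relay)**.** *Suppose a subroutine with budget $t$ outputs a bit that equals 1 with probability $p$. For any $\eta\in(0,1)$, a trainer with two more checkpoints and budget $t+2$ outputs 1 with probability*
$$\frac{\eta+(1-\eta)p}{1+\eta}.$$
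*Its surviving history has length two, and it calls the subroutine $(1-\eta)/\eta$ times in expectation.*

*Proof.* In the first round, save checkpoint A, take an idle step and draw a uniform guess $g\in\{0,1\}$. In the second, save checkpoint B and take an idle step. With probability $\eta$, release both checkpoints and output $g$. Otherwise run the subroutine. Restore B if it returns $g$, and restore A if it does not.

Write $p_1=p$ and $p_0=1-p$. A guess $g$ is output before A is next restored with probability $\eta/(\eta+(1-\eta)p_{1-g})$. Normalising over the two guesses gives the formula. Each pass through the second round exits with probability $\eta$, which gives the number of calls. □

No answer seen by the subroutine survives, yet the output approaches its distribution as $\eta\to0$.

**A worked example.** Anonymous (2027) use $q=0.001$ and $\sigma=1$, for which 27,399 steps are reported as $(1,10^{-5})$-private. That guarantee limits membership inference under a uniform prior to 73.2% accuracy.

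Let the subroutine take $t=13{,}000$ steps and report whether their sum is positive. Without the canary, $p=1/2$. With it, $p=\mathbb E\,\Phi(J/\sqrt t)$ for $J\sim\mathrm{Bin}(t,q)$. We have $\mathbb EJ=13$, $\mathbb EJ^3\le2717$ and $\Phi(x)\ge\frac12+(x-x^3/6)/\sqrt{2\pi}$ for $x\ge0$. Hence $p\ge0.545$.

Run 7,000 relays with $\eta=0.1$. Each relayed bit has means differing by at least $0.0368$ on the two datasets. By Hoeffding's inequality, thresholding their average errs with probability at most $e^{-7000(0.0368)^2/2}<0.01$. The count never exceeds 27,000, and the attack is **99% accurate**. It executes about $8.2\times10^8$ steps.

### 4.2 ARE THE GUARANTEES TIGHT?

Say that a bit has *level* $p$ and *gap* $\lambda$ if its probabilities of being 1 on $D$ and $D'$ are, in some order, $\pi_+\ge p$ and $\pi_-\le e^{-\lambda}\pi_+$.

**Theorem 3** (attacks)**.** *Consider DP-SGD steps with $q\in(0,1]$ and $\sigma\ge1$. Put $\gamma=q/(2\sigma)$, and let $h\ge1$ be an integer.*

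*(a) Suppose $B=\lfloor T/(c+1)\rfloor\ge h$. Some $c$-trainer with budget $T$ and work at most $(12h2^h)^cB^{\lfloor c/2\rfloor+1}$ outputs a bit of level $2^{-h}$ and gap*
$$7^{-c-1}\min\left\{1,\ \gamma\sqrt{hB}\;h^{\lceil c/2\rceil}\max\{\sqrt B,h\}^{\lfloor c/2\rfloor}\right\}.$$

*(b) Suppose $B'=\lfloor T/(2h)^c\rfloor\ge h$. Some prepaid $c$-trainer with budget $T$ and work at most $(12h2^h)^cT$ outputs a bit of level $2^{-h}$ and gap $7^{-c-1}\min\{1,\gamma h^c\sqrt{hB'}\}$.*

**Corollary 1** (tightness)**.** *Fix $c$.*

*(a) There is a constant $K=K(c)$ with the following property. For Gaussian steps, suppose that*
$$KT^{2c+2}\le N\le e^T,\qquad\delta=1/N,\qquad N^{-1/2}\le\varepsilon_c\le1.$$
*Then some $c$-trainer with budget $T$ and work at most $N$ is not $(\varepsilon_c/K,\delta)$-private. The same holds for prepaid trainers, with $\varepsilon_c^{\rm pre}$ in place of $\varepsilon_c$, if also $T\ge K\log^{c+1}N$.*

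*(b) Put $j=\lfloor c/2\rfloor+1$, and fix $\sigma\ge1$, $a>j$ and $b>\xi>0$. For DP-SGD steps with $N=T^a$, $\delta=T^{-b}$ and $q=T^{-j/2-\xi}$, the least $\varepsilon$ valid for all $c$-trainers with budget $T$ and work at most $N$ is $qT^{j/2+o(1)}$.*

**How much erasure hides.** Take $h=1$ in Theorem 3(a). The work is $O_c(T^j)$, and the output bit distinguishes the datasets with advantage $\Omega_c(\min\{1,\gamma\sqrt{T^j}\})$.

Each step has KL divergence at most $q^2(e^{1/\sigma^2}-1)\le8\gamma^2$. By the chain rule and Pinsker's inequality, an observer of *every executed step* has advantage $O_c(\gamma\sqrt{T^j})$. Against this trainer, perfect erasure reduces the advantage by only a constant factor.

## 5 DISCUSSION

**What the findings mean.** A discarded step can cost privacy even if nobody observes it and the trainer forgets it. It suffices that its answer influences where execution resumes. This supports DP-ATTEST's policy of charging every executed step, on weaker grounds than observability. It also shows that a rolled-back count retains some meaning when checkpoints are few or prepaid.

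**Relation to prior work.** Liu & Talwar (2019) and Papernot & Steinke (2022) analyse repetition of a mechanism with a fixed privacy cost. Our identity for the loss of a phase is their conditioning calculation, and Theorem 2 applies it recursively with fully adaptive composition (Feldman & Zrnic, 2021). Cohen et al. (2023) and Chaturvedi et al. (2026) design further selection and testing procedures.

The closest result on unequal costs is that of Ghazi et al. (2025). They pay roughly twice the cost of the selected candidate, using a purpose-built random dropping rule. In our setting the adversary writes the loop. Target charging (Cohen & Lyu, 2023) pays only for outcomes that hit a target, and its intuition underlies our one-checkpoint case. Selective-release DP-SGD (Fu et al., 2024; Huang & Xie, 2026) rejects single updates by a specified test. State continuity (Jin et al., 2024; Anonymous, 2027) prevents the accountant's rollback altogether.

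Our proofs borrow three devices. Replacing an approximately private pair by a nearby pure one follows Dwork et al. (2010). The exponential supermartingale with observed squares is of the type studied by Fan et al. (2015). Lemma 3 is a Bernoulli race in the sense of Dughmi et al. (2017). The two-parameter recursion, the exponent $\lfloor c/2\rfloor+1$ and the matching attacks are, to our knowledge, new.

**Implications.** A platform without a trusted register can still limit its exposure by keeping one checkpoint or requiring prepayment. In either case it must keep other state from surviving a restore.

**Threats to validity.** *Model*: the upper bounds require a stack, fresh randomness and complete erasure. They do not cover logs, clocks, hard timeouts or deletion from the middle of the stack. Visible running time is a separate channel (Awan & Rao, 2023). *Constants*: these grow quickly with $c$, and Theorems 1 and 2 give no useful number at the parameters of Section 4.1. When few steps are discarded, charging all of them is cheaper. *Attacks*: these are worst-case constructions and do not measure ordinary loss-spike recovery. *Subsampling*: for DP-SGD at constant $\sigma$, we determine the exponent but not the subpolynomial factor.

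## 6 CONCLUSION

With $c$ nested checkpoints, perfect erasure and sufficient polynomial work, a report of $T$ Gaussian steps is worth $T^{\lfloor c/2\rfloor+1}$ steps up to logarithms, in the small-$\varepsilon$ regime of Corollary 1. Prepaying each checkpoint's window returns the exponent to one. Checkpoint stores that are not stacks remain open.

## REFERENCES

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *CCS*, 2016.

Anonymous. Attested but unaccounted: DP-SGD privacy accounting as a precondition of every step. Under review at *ICLR*, 2027.

J. Awan and V. Rao. Privacy-aware rejection sampling. *JMLR*, 24, 2023.

B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In *NeurIPS*, 2018.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

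A. Chaturvedi, M. Henzinger, and J. Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601, 2026.

E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044, 2023.

E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Generalized private selection and testing with high confidence. In *ITCS*, 2023.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 20, 2015.

V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021.

J. Fu et al. DPSUR: Accelerating differentially private stochastic gradient descent using selective update and release. *PVLDB*, 17, 2024.

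B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and C. Zhang. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183, 2025.

X. Huang and F. Xie. Revisiting privacy amplification by subsampling in selective release DPSGD. arXiv:2606.04384, 2026.

J. Jin, C. Chuengsatiansup, T. Murray, B. Rubinstein, Y. Yarom, and O. Ohrimenko. Elephants do not forget: Differential privacy with state continuity for privacy budget. In *CCS*, 2024.

J. Liu and K. Talwar. Private selection from private candidates. In *STOC*, 2019.

N. Papernot and T. Steinke. Hyperparameter tuning with Renyi differential privacy. In *ICLR*, 2022.

J. Zhao, A. Januszewicz, and T. Jung. Reward-driven learning under prompt-level differential privacy. arXiv:2610.07212, 2026.

## A PROOFS

Fix neighbours $D,D'$. The letters $P$ and $Q$ denote laws under $D$ and $D'$. A pair $(P,Q)$ is *$w$-pure* if $e^{-w(o)}Q(o)\le P(o)\le e^{w(o)}Q(o)$ for every $o$. Its *loss* at $o$ is $\log(P(o)/Q(o))$.

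We use three published facts.

- An $\varepsilon$-pure pair is $\varepsilon^2/2$-concentrated (Bun & Steinke, 2016).
- A $\rho$-concentrated pair is $(\rho+2\sqrt{\rho\Lambda},e^{-\Lambda})$-indistinguishable (Bun & Steinke, 2016).
- Poisson sampling at rate $q$ turns $(\varepsilon,\delta)$-privacy into $(\log(1+q(e^\varepsilon-1)),q\delta)$-privacy (Balle et al., 2018).

### A.1 TWO STANDARD TOOLS

**Lemma 1** (trimming)**.** *Let $w\ge0$ be a function and $\beta<1$. Suppose that $\sum_o(P(o)-e^{w(o)}Q(o))_+\le\beta$, and likewise with $P,Q$ exchanged. Then there is a $w$-pure pair $(\tilde P,\tilde Q)$, supported within the original supports, with $\mathrm{TV}(P,\tilde P)\le\beta$ and $\mathrm{TV}(Q,\tilde Q)\le\beta$.*

The hypothesis holds if the loss exceeds $w$ with $P$-probability at most $\beta$ and falls below $-w$ with $Q$-probability at most $\beta$.

*Proof.* The measures $P'=\min(P,e^wQ)$ and $Q'=\min(Q,e^wP)$ satisfy the purity inequalities, and each has mass at least $1-\beta$. Say $Q'$ has the smaller mass, $m$. Choose $P''$ of mass $m$ with $\min(P',Q')\le P''\le P'$. The pair $(P'',Q')$ still satisfies the inequalities. Put $\tilde P=P''/m$ and $\tilde Q=Q'/m$. Both $P$ and $\tilde P$ dominate $P''$, so their distance is at most $1-m\le\beta$. The same argument applies to $Q$. □

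By the second and third facts, a DP-SGD step is $(\sqrt{2\rho},e^{-\Lambda})$-private for $\rho$ as in (1). Lemma 1 and the first fact then give (C).

**Lemma 2.** *Let $L$ be the total loss of an adaptive sequence of boundedly many pairs. Suppose the $i$th pair is $\rho_i$-concentrated, with $\rho_i$ determined by the past. For $0<r\le\Lambda$,*
$$P\left(\textstyle\sum_i\rho_i\le r,\ L>3\sqrt{r\Lambda}\right)\le e^{-\Lambda}.$$

*Proof.* For $\theta>0$, conditioning on the past one pair at a time gives $\mathbb E_P\exp(\theta L-\theta(\theta+1)\sum_i\rho_i)\le1$. Apply Markov's inequality with $\theta=\sqrt{\Lambda/r}$, and use $r+2\sqrt{r\Lambda}\le3\sqrt{r\Lambda}$. □

### A.2 PROOF OF THEOREM 1

Put $\beta=2Te^{-\Lambda}$, $s_0=3\sqrt{\rho\Lambda}$ and $M_0=s_0\sqrt T$. For $d\ge1$, define
$$s_d=4\sqrt\Lambda\,M_{d-1},\qquad M_d=\max\left\{4\sqrt{\Lambda T}\,s_{d-1},\ 8\Lambda M_{d-1}\right\}.\tag{2}$$

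*Step 0: the recursion.* We have $M_1=8\Lambda M_0$, and $M_d=8\Lambda\max\{2\sqrt T M_{d-2},M_{d-1}\}$ for $d\ge2$. The ratios $M_d/M_{d-1}$ therefore alternate between $8\Lambda$ and $\max\{2\sqrt T,8\Lambda\}$. Hence $M_c=\varepsilon_c$, and $s_d\le M_d\le\Lambda/2$ for all $d\le c$.

We prove the following by induction on $d\le c$.

**Claim.** Every $d$-trainer with budget at most $T$ has a *surrogate* pair $(\tilde P,\tilde Q)$, on histories within its budget, with two properties.

- (i) It is $w_d$-pure, where $w_d(o)=\min\{M_d,s_d\sqrt{\ell(o)}\}$.
- (ii) $\mathrm{TV}(P,\tilde P)\le(d+1)\beta\,\mathbb E_DW$, where $W$ is the number of executed steps. The same holds for $Q$ and $D'$.

Property (ii) is vacuous when the expectation is infinite. Surrogate histories may end in a symbol $\bot$, which counts as one step, is always accepted, and halts the trainer.

*Step 1: no checkpoints.* Replace each step by the concentrated pair in (C). This changes each law by at most $Te^{-\Lambda}$. Since $M_0\le\Lambda/2$, we have $\rho T\le\Lambda$. Apply Lemma 2 with $r=\rho t$ for each length $t\le T$. The loss exceeds $s_0\sqrt\ell$ with probability at most $Te^{-\Lambda}$, and symmetrically under $D'$. Lemma 1 gives the Claim for $d=0$.

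*Step 2: the loss of a phase.* Let $d\ge1$, and write $s=s_{d-1}$ and $M=M_{d-1}$. Let $(\hat P,\hat Q)$ be the laws of the surviving history when every attempt is drawn from its body's surrogate.

Suppose phase $i$ has surrogate body $(\tilde P_i,\tilde Q_i)$ and acceptance set $\mathcal A_i$. If $\tilde P_i(\mathcal A_i)=0$, then $\tilde Q_i(\mathcal A_i)=0$ as well, and we let the phase output $\bot$ with zero loss. Otherwise its output $o_i$ has the conditional laws given $\mathcal A_i$, and its loss is $\lambda_i+\nu_i$, where
$$\lambda_i=\log\frac{\tilde P_i(o_i)}{\tilde Q_i(o_i)},\qquad \nu_i=\log\frac{\tilde Q_i(\mathcal A_i)}{\tilde P_i(\mathcal A_i)}=\log\mathbb E_i\,e^{-\lambda_i}.$$
Here $\mathbb E_i$ is expectation under $\hat P$ given the earlier phases.

By induction, $|\lambda_i|\le M$, $|\nu_i|\le M$ and $\lambda_i^2\le s^2\ell(o_i)$. Every phase has length at least one. The total loss $L=\sum_i(\lambda_i+\nu_i)$ of a history of length $\ell$ therefore satisfies
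$$L\le2M\ell,\qquad\text{and also}\qquad\sum_i\lambda_i^2\le s^2\ell.\tag{3}$$

*Step 3: the surviving losses control the normalisers.* For $|x|\le1/4$,
$$e^{x-3x^2}+e^{-x}\le2.$$
To see this, note that $\log(2-e^{-x})$ has value 0 and slope 1 at zero. Its second derivative is $-u/(u-1)^2$ with $u=2e^x\ge3/2$, which is at least $-6$. Hence $\log(2-e^{-x})\ge x-3x^2$.

Fix $1\le\theta\le1/(4M)$ and put $x=\theta\lambda_i$. Jensen's inequality gives $e^{\theta\nu_i}\le\mathbb E_ie^{-x}$. By the AM–GM inequality,
$$\mathbb E_i\,e^{\theta(\lambda_i+\nu_i)-3\theta^2\lambda_i^2}\le\mathbb E_i\big[e^{x-3x^2}\big]\,\mathbb E_i\big[e^{-x}\big]\le\left(\tfrac12\mathbb E_i\big[e^{x-3x^2}+e^{-x}\big]\right)^2\le1.$$
There are at most $T$ phases. Iterating this bound and using (3),
$$\mathbb E_{\hat P}\exp(\theta L-3\theta^2s^2\ell)\le1.\tag{4}$$

*Step 4: the tail.* For $1\le t\le T$, let
$$x_t=\max\{s\sqrt{12\Lambda t},\,8\Lambda M\},\qquad\theta_t=2\Lambda/x_t.$$
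Since $x_t\le M_d\le\Lambda/2$, we have $1\le\theta_t\le1/(4M)$. Also $3\theta_t^2s^2t\le\Lambda$. Markov's inequality applied to (4) gives
$$\hat P(\ell=t,\ L>x_t)\le e^{-\Lambda}.$$

By (3), $L\le2Mt$ whenever $\ell=t$. Using $s\le M$ and $\min\{2Mt,8\Lambda M\}\le4M\sqrt{\Lambda t}$, we get
$$\min\{2Mt,x_t\}\le\min\{M_d,\,4M\sqrt{\Lambda t}\}=\min\{M_d,s_d\sqrt t\}.$$
Summing over $t$ gives $\hat P(L>w_d)\le\beta$. The argument is symmetric in the datasets. Lemma 1 yields a pair satisfying (i), with each member within $\beta$ of its counterpart in $(\hat P,\hat Q)$.

*Step 5: distance from the real run.* Suppose $\mathbb E_DW<\infty$. Couple the real and surrogate executions optimally, attempt by attempt, until they first disagree. If they never disagree, their surviving histories coincide.

By induction, an attempt causes the first disagreement with conditional probability at most $d\beta$ times its own expected number of executed steps. Whether an attempt is made, and which body it runs, depend only on earlier attempts. Summing along the real execution gives $\mathrm{TV}(P,\hat P)\le d\beta\,\mathbb E_DW$. Adding the trimming error and using $W\ge1$ proves (ii) for $D$. The proof for $D'$ is identical, so the Claim holds.

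*Step 6: conclusion.* Put $\tau=(c+1)\beta N$. For every event $S$,
$$P(S)\le\tilde P(S)+\tau\le e^{\varepsilon_c}\tilde Q(S)+\tau\le e^{\varepsilon_c}Q(S)+(1+e^{\varepsilon_c})\tau.$$
The last term is at most $2e^{\Lambda/2}\tau=4(c+1)NTe^{-\Lambda/2}=\delta$. □

### A.3 PROOF OF THEOREM 2

Put $u_d=s_0(18\Lambda)^{d/2}$. We prove the Claim with (i) replaced by the following: the surrogate of a prepaid $d$-trainer with budget $t\le T$ is $u_d\sqrt t$-pure. Step 1 covers $d=0$.

For $d\ge1$, the body of a phase with window $k$ is a prepaid $(d-1)$-trainer with budget $k$. A phase without a save has $k=1$. As in Step 2, the surrogate phase is $2u_{d-1}\sqrt k$-pure, and hence $2u_{d-1}^2k$-concentrated.

The windows are determined by the past and sum to at most $t$. Take $r=2u_{d-1}^2t$. Then $3\sqrt{r\Lambda}=u_d\sqrt t\le\Lambda/2$, so $r\le\Lambda$. Lemmas 2 and 1 give the surrogate, with trimming error at most $\beta$. Steps 5 and 6 apply unchanged. □

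### A.4 PROOF OF THEOREM 3

A *test* is a trainer that releases all its checkpoints and outputs a bit. Tests can be run in sequence or as subroutines. A *coin of gap $\lambda$* is a test with $\pi_+\ge\frac12$ and $\pi_-\le\frac12e^{-\lambda}$. A test of gap $\lambda$ also has every smaller gap.

A single step is a coin of gap $\gamma$. Output 1 if its answer is negative. The two probabilities are $\frac12$ and $\frac12-q(\Phi(1/\sigma)-\frac12)$, and $\Phi(x)-\frac12\ge x/4$ on $[0,1]$.

**Lemma 3** (race)**.** *A test with budget $t$, work $W$, level $2^{-h}$ and gap $\lambda\le1$ yields a coin of gap $\lambda/2$. The coin uses one more checkpoint, has budget $t+1$, and has work at most $12\cdot2^hW$. When it outputs 1, its surviving length is one. When it outputs 0, its surviving length is one more than that of a run in which the test outputs 1.*

*Proof.* Let $u=e^{-\lambda}\pi_+$. Save and take an idle step. With probability $u/(1+u)$, release and output 1. Otherwise run the test. If it returns 1, release and output 0. If it returns 0, restore.

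On a dataset where the test returns 1 with probability $\pi$, the output is 1 with probability $u/(u+\pi)$. This is at least $\frac12$ for $\pi_-$. For $\pi_+$ it equals $1/(1+e^\lambda)\le\frac12e^{-\lambda/2}$.

On every dataset, the expected number of attempts is at most $(1+u)/u\le6\cdot2^h$. Each attempt has work at most $1+W\le2W$. □

**Lemma 4** (aggregation)**.** *For odd $k$, the majority of $k$ runs of a coin of gap $\lambda$ is a coin of gap $\lambda\sqrt{k/2}$. The conjunction of $h$ runs, stopped at the first 0, is a test of level $2^{-h}$ and gap $h\lambda$.*

*Proof.* The second statement follows by independence. For the first, write $k=2r+1$ and $f(p)=\Pr[\mathrm{Bin}(k,p)>r]$. Then $f$ is increasing, $f(\frac12)=\frac12$, and $f'(p)=k\binom{2r}{r}p^r(1-p)^r$.

For $x\le0$, $f(e^x)$ is the integral over $(-\infty,x]$ of a log-concave function, so it is log-concave. Its logarithmic derivative at $x=\log\frac12$ is $k\binom{2r}{r}4^{-r}$. This is at least $\sqrt{k/2}$: directly for $r=0$, and by $\binom{2r}{r}4^{-r}\ge1/(2\sqrt r)$ otherwise. The tangent-line bound gives $f(\frac12e^{-\lambda})\le\frac12e^{-\lambda\sqrt{k/2}}$. □

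*Part (a).* We build a test of level $2^{-h}$ for each depth $d\le c$. Let $g_d\le1$ be its gap, truncated at one. We use the fact that the largest odd integer not exceeding $x\ge1$ is at least $x/3$.

*Depth 0.* Let $k$ be the largest odd integer at most $B/h$. Take the conjunction of $h$ majorities of $k$ single steps. Budget and work are at most $B$, and $g_0\ge\min\{1,\gamma\sqrt{hB/6}\}$.

*Odd depth.* Apply Lemma 3 to the previous test, and take the conjunction of $h$ runs. Every run before the last leaves one surviving step, so the budget grows by at most $h\le B$. We get $g_d\ge\min\{1,hg_{d-1}/2\}$. When this test outputs 1, its surviving length is exactly $h$.

*Even depth $d\ge2$.* If $B<2h^2$, repeat the odd construction. In this case $h/2\ge\max\{\sqrt B,h\}/7$.

Otherwise apply Lemma 3 to the previous test, which has odd depth. The resulting coin leaves at most $h+1$ surviving steps, *whichever bit it outputs*. Let $k$ be the largest odd integer at most $B/(2h^2)$, and take the conjunction of $h$ majorities of $k$ such coins. The budget grows by at most $hk(h+1)\le B$. Before truncation, the gap is multiplied by at least
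$$\tfrac h2\sqrt{k/2}\ge\sqrt{B/48}\ge\max\{\sqrt B,h\}/7.$$

*Totals.* The final budget is at most $(c+1)B\le T$. An odd level runs at most $h$ races and an even level at most $B$, so Lemma 3 gives the stated work.

Put $F_d=h$ for odd $d$ and $F_d=\max\{\sqrt B,h\}$ for even $d$. We have shown that $g_d\ge\min\{1,F_dg_{d-1}/7\}$. Since every $F_d\ge1$, induction gives
$$g_c\ge7^{-c-1}\min\left\{1,\ \gamma\sqrt{hB}\,\textstyle\prod_{d=1}^cF_d\right\}.$$

*Part (b).* Start from the depth-0 test with $B'$ in place of $B$, and use the odd construction at every level. A race around a test of budget $t$ declares the window $t+1$. Each level therefore multiplies the budget by at most $2h$ and the work by at most $12h2^h$. The same induction, with $F_d=h$, gives the gap. □

### A.5 PROOF OF COROLLARY 1

A bit of level $p$ and gap $\lambda\le1$ satisfies
$$\pi_+-e^{\lambda/2}\pi_-\ge p(1-e^{-\lambda/2})\ge p\lambda/4.$$
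It is therefore not $(\lambda/2,\delta)$-private when $\delta<p\lambda/4$.

*Part (a).* Take $q=1$ and $h=\lfloor(\log_2N)/(8c+8)\rfloor$. The condition $\varepsilon_c\le1$ forces $\sigma\ge1$, and $\gamma=\sqrt{\rho/2}$. For large $K$, the hypotheses give $1\le h\le B$, $\Lambda=O_c(h)$ and $T=O_c(B)$.

The work in Theorem 3(a) is at most $12^c4^{hc}T^{c+1}\le12^cN^{3/4}\le N$. Its gap is $\lambda\ge\varepsilon_c/K_1$, where $K_1$ depends only on $c$. Finally,
$$2^{-h}\lambda/4\ge N^{-5/8}/(4K_1)>1/N$$
for large $K$. Taking also $K\ge2K_1$ proves the first statement.

For prepaid trainers, the extra hypothesis gives $B'\ge h$ and $B'\ge T/(2(2h)^c)$. Theorem 3(b) then has gap $\Omega_c(\varepsilon_c^{\rm pre})$, and the same argument applies.

*Part (b).* Here $\Lambda=O(\log T)$, so (1) gives $\sqrt\rho=qT^{o(1)}$. Hence $\varepsilon_c=qT^{j/2+o(1)}=T^{-\xi+o(1)}$, and Theorem 1 applies for large $T$.

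Conversely, Theorem 3(a) with $h=1$ has work $O_c(T^j)\le N$, level $\frac12$ and gap $\Omega_{c,\sigma}(T^{-\xi})$. Since $b>\xi$, this gap exceeds $8\delta$ for large $T$. Every valid $\varepsilon$ is therefore $\Omega_{c,\sigma}(qT^{j/2})$. □
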